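\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cork}{cork}
\DeclareMathOperator{\Tor}{Tor}

\title{Gleason's Theorem and Extremal Self-Dual Codes\\ for the Skew Rank Metric}
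\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MacWilliams Identity places strong restrictions on a self-dual code. In the Hamming metric these lead to Gleason's Theorem and to the Mallows--Sloane bound, which the classical types of code attain in only finitely many lengths. This paper develops the corresponding theory for additive codes of $t\times t$ skew-symmetric matrices over $\F_q$, under the Euclidean inner product and, for square $q$, the symplectic one. For every $q$ and every $t\ge5$ for which self-dual codes exist, we determine the exact span of their skew rank weight enumerators. Their minimum distance is at most $\lceil t/4\rceil$. When $q$ is an odd square we attain this bound for every $t\geq2$ in the symplectic case, and for every $t\not\equiv2\pmod4$ in the Euclidean case with a suitable additive character. Over these fields, self-dual maximum skew rank distance (MSRD) codes therefore exist for all $t\equiv1\pmod4$, $t\geq5$. We also prove that no Euclidean self-dual code is MSRD when $q$ is even, and that no linear self-dual code is MSRD when the characteristic is $3$ modulo $4$ and $t\equiv5\pmod8$.
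\end{abstract}

\section{Introduction}

Self-dual codes include many of the best error correcting codes, and they supply the main links between coding theory, lattices and modular forms \cite{NRS}. Two results shape their theory in the Hamming metric. Gleason's Theorem \cite{Gleason} identifies the space spanned by their weight enumerators. The Mallows--Sloane bound \cite{MS} then limits their minimum distance, and a code attaining it is called extremal. For the classical types, extremal codes exist in only finitely many lengths \cite{NRS}. The same holds, over each fixed alphabet, for the symplectic self-dual codes that describe absolutely maximally entangled quantum states \cite{Scott}.

Codes whose words are matrices have a parallel duality theory. For the rank metric it is due to Delsarte \cite{Delsarte}, and Gadouleau and Yan \cite{GY} gave it a functional form. Nebe and Willems \cite{NW} showed that there are no self-dual maximum rank distance codes in characteristic two, and decided which Gabidulin codes of square matrices are equivalent to self-dual codes.

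For skew-symmetric matrices, Delsarte and Goethals \cite{DG} established duality and a Singleton bound. The codes attaining that bound are called maximum skew rank distance (MSRD) codes. Santonastaso \cite{San} recently obtained the sharp bound for additive codes, proving a conjecture of Cooperstein. Friedlander, Bouganis and Gadouleau \cite{FBG} wrote the MacWilliams Identity for the skew rank metric as a functional transform, and Friedlander \cite{Fr} extended this to Krawtchouk association schemes. Gleason's Theorem and its consequences are named in \cite{FBG} as a motivation for that form of the identity. In this paper we carry out that programme for additive codes of order $t$ over $\F_q$, with the Euclidean and the symplectic inner products.

We first prove a Gleason Theorem. For all $q$ and all $t\ge5$ admitting self-dual codes, their weight enumerators span an explicit space of dimension $\lfloor t/4\rfloor+1$ (Theorem \ref{thm:gleason}). That they lie in this space is a reformulation of the moment identities of \cite{FBG}. The substance is the converse, which says that there are no further linear relations. In the Euclidean case linear codes are enough whenever they exist. This holds even over $\F_2$ and $\F_3$, where the analogous statement for the Hamming metric is false.

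Our main result concerns extremal codes. The bounds of \cite{DG,San} limit the minimum distance of a self-dual code to $\lceil t/4\rceil$. We show that when $q$ is an odd square, symplectic self-dual codes attain this value in \emph{every} order $t\geq2$ (Theorem \ref{thm:extremal}). Euclidean self-dual codes attain it for $t\not\equiv2\pmod4$, provided the character defining the duality is split in the sense of Definition \ref{def:split}. In particular, these fields carry self-dual MSRD codes of every order $t\equiv1\pmod4$, $t\geq5$. To our knowledge no self-dual MSRD code was known before. The construction adapts the skew polynomial method of Sheekey \cite{Sheekey}, which Santonastaso and Zhou \cite{SZ} have applied to Hermitian codes.

Two obstructions show that some such restrictions are needed. If $q$ is even, then no Euclidean self-dual code is MSRD (Theorem \ref{thm:even}). If the characteristic is $3$ modulo $4$ and $t\equiv5\pmod8$, then no linear self-dual code is MSRD (Theorem \ref{thm:linear}). For those orders, over fields of square size in those characteristics, our additive codes are strictly better than every linear self-dual code.

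The paper is organised as follows. Section \ref{section:prelims} collects definitions and known results. Section \ref{section:moment} introduces the moment polynomial and a lift from square matrices to skew-symmetric matrices that preserves it. Gleason's Theorem is proved in Section \ref{section:gleason}. Section \ref{section:distance} contains the upper bounds, and Section \ref{section:extremal} constructs the extremal codes.

We do not determine the best minimum distance when $q$ is even or not a square, in the remaining Euclidean cases, or for linear codes. It would be particularly interesting to know whether linear self-dual codes can have distance $t/4-o(t)$.

\section{Preliminaries}\label{section:prelims}

\subsection{Skew-Symmetric Matrices and Codes}

Let $q$ be a power of the prime $p$ and let $t\ge2$. Following \cite{FBG}, $\A_{q,t}$ denotes the space of $t\times t$ skew-symmetric matrices over $\F_q$ with zero diagonal. We put
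\begin{equation}
n=\lfloor t/2\rfloor,\qquad \varepsilon=t-2n,\qquad m=2n-1+2\varepsilon,
\end{equation}
so that $m$ is odd and $\dim\A_{q,t}=mn$.

\begin{defn}
The \textbf{\textit{skew rank}} $SR(A)$ of $A\in\A_{q,t}$ is half its rank. A \textbf{\textit{code}} is an additive subgroup $\CC\subseteq\A_{q,t}$, and it is \textbf{\textit{linear}} if it is an $\F_q$-subspace. Its minimum distance $d_{SR}$ is the least skew rank of a nonzero word, and its weight enumerator is $W^{SR}_\CC(X,Y)=\sum_{A\in\CC}Y^{SR(A)}X^{n-SR(A)}$.
\end{defn}

\begin{thm}[{\cite{DG,San}}]\label{thm:known}
Every nonzero code satisfies
\[
|\CC|\le q^{m(n-d_{SR}+1)}\qquad\text{and}\qquad|\CC|\le q^{t(t-2d_{SR}+1)/2}.
\]
\end{thm}

The first inequality is the Singleton bound of \cite{DG}, and a code attaining it is \textbf{\textit{MSRD}}. The second is from \cite{San}, and it is stronger only for even $t$.

\subsection{Inner Products and Self-Dual Codes}

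We fix an automorphism $\theta$ and a nontrivial additive character $\chi$ of $\F_q$ in one of two ways.
\begin{enumerate}
\item In the \textbf{\textit{Euclidean}} case, $\theta$ is the identity and $\chi$ is arbitrary.
\item In the \textbf{\textit{symplectic}} case, $q=r^2$, $a^\theta=a^r$, and $\chi$ is trivial on $\F_r$.
\end{enumerate}

\begin{defn}
Let $\langle A,B\rangle=\sum_{i<j}a_{ij}b_{ij}^\theta$. The \textbf{\textit{dual}} of $\CC$ is
\[
\CC^\perp=\{B\in\A_{q,t}:\chi(\langle A,B\rangle)=1\text{ for all }A\in\CC\},
\]
and $\CC$ is \textbf{\textit{self-dual}} if $\CC=\CC^\perp$.
\end{defn}

Thus $\CC$ is self-dual exactly when it is self-orthogonal and $|\CC|=q^{mn/2}$. In the symplectic case $\chi(\langle A,A\rangle)=1$ for all $A$, so $\A_{q,t}$ is a symplectic space over $\F_p$. The dual of a linear code does not depend on $\chi$: it is the usual Euclidean or Hermitian dual.

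\begin{note}
The Euclidean duality is that of \cite{DG}. For odd $q$ and linear codes it agrees with the duality defined by $\tr(A^TB)$ in \cite{FBG}. That trace vanishes identically for even $q$, so we sum over $i<j$.
\end{note}

Give $V=\F_q^t$ the form $(x,y)=\sum x_iy_i^\theta$, and identify $\A_{q,t}$ with $\bigwedge^2V$ using the standard basis. Then
\begin{equation}\label{eq:wedge}
\langle x\wedge y,x'\wedge y'\rangle=(x,x')(y,y')-(x,y')(y,x').
\end{equation}

\begin{defn}\label{def:split}
The character $\chi$ is \textbf{\textit{split}} if $q=r^2$ and $\chi$ is trivial on $\gamma^2\F_r$ for some $\gamma\in\F_q^*$.
\end{defn}

Every field of square size has split characters. For odd $r$, the canonical character is trivial on $\beta\F_r$, where $\beta^{r-1}=-1$. It is therefore split if $r\equiv3\pmod4$, since $\beta$ is then a square.

\begin{lem}\label{lem:exist}
Suppose $\A_{q,t}$ contains a Euclidean self-dual code. If $q\equiv3\pmod4$ then $4\mid n$. If $n$ is odd then $\chi$ is split.
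\end{lem}

\begin{proof}
Let $q$ be odd and put $G(\chi)=\sum_a\chi(a^2)$. The sum of $\chi(\langle A,A\rangle)$ over a coset of a self-dual code $\CC$ vanishes unless that coset is $\CC$. Hence $G(\chi)^{mn}=|\CC|>0$. If $q\equiv3\pmod4$ then $G(\chi)^2=-q$, so $4\mid n$.

Now let $n$ be odd and $q$ arbitrary. As $|\CC|=q^{mn/2}$, we have $q=r^2$. Write $\chi(a)=\chi_0(\lambda a)$ with $\chi_0$ trivial on $\F_r$. We need $\lambda$ to be a square, which is automatic for even $q$. For odd $q$, the coset argument applied to $\F_r\subset\F_q$ gives $G(\chi_0)=r$. A nonsquare $\lambda$ would give $G(\chi)=-r$, contradicting $G(\chi)^{mn}>0$.
\end{proof}

\subsection{Moments of the Skew Rank Distribution}

Gaussian coefficients $\gauss{a}{b}$ are taken to the base $q^2$. They are $1$ modulo $p$ for $0\le b\le a$, and zero for $b>a\geq0$. For $0\le\varphi\le n$ let
\[
f_\varphi(A)=\gauss{n-SR(A)}{\varphi},\qquad \Sigma_\varphi(\CC)=\sum_{A\in\CC}f_\varphi(A).
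\]
The eigenvalue formula of \cite{DG}, in the form recorded in \cite[(3.4)]{Schmidt}, states that
\begin{equation}\label{eq:fourier}
\sum_{A\in\A_{q,t}}f_\varphi(A)\chi(\langle A,B\rangle)=q^{m(n-\varphi)}f_{n-\varphi}(B).
\end{equation}
It holds for both inner products, because $\theta$ preserves rank. Summing over $B\in\CC^\perp$ gives the moment identity of \cite[Proposition 6.1]{FBG} for additive codes:
\begin{equation}\label{eq:moments}
\Sigma_\varphi(\CC)=|\CC|\,q^{-m\varphi}\,\Sigma_{n-\varphi}(\CC^\perp).
\end{equation}
The skew-$q$-powers of $X-Y$ computed in \cite{FBG} are $(X-Y)^{[\varphi]}=\prod_{j=0}^{\varphi-1}(X-q^{2j}Y)$. The standard identity $X^a=\sum_\varphi\gauss{a}{\varphi}(X-Y)^{[\varphi]}Y^{a-\varphi}$ gives
\begin{equation}\label{eq:expand}
W_\CC^{SR}(X,Y)=\sum_{\varphi=0}^n\Sigma_\varphi(\CC)\,(X-Y)^{[\varphi]}\,Y^{n-\varphi}.
\end{equation}

\section{The Moment Polynomial and the Lift of a Matrix Code}\label{section:moment}

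In the Hamming metric, self-dual codes are combined by direct sums and their enumerators multiply. In this section we find a replacement for that operation. Normalised moments are also used for the zeta functions of \cite{BBDS}; our normalisation is chosen to be multiplicative.

\subsection{The Moment Polynomial}

\begin{defn}
The \textbf{\textit{moment polynomial}} of $\CC\subseteq\A_{q,t}$ is
\[
P_\CC(x)=q^{-n(n-1+\varepsilon)}\sum_{A\in\CC}\ \prod_{j=0}^{n-SR(A)-1}\left(1+q^{2j+\varepsilon}x\right).
\]
Let $\Theta$ be the invertible linear map on real homogeneous polynomials of degree $n$ given by
\[
\Theta\left((X-Y)^\varphi Y^{n-\varphi}\right)=q^{(n-\varphi)(n+\varphi-1+\varepsilon)}(X-Y)^{[\varphi]}Y^{n-\varphi}.
\]
Let $\GG_n$ be the real space with basis $(x+\sqrt q)^{n-2j}x^j$ for $0\le j\le\lfloor n/2\rfloor$.
\end{defn}

\begin{lem}\label{lem:theta}
We have $W^{SR}_\CC=\Theta\big(Y^nP_\CC((X-Y)/Y)\big)$. If $\CC$ is self-dual then $P_\CC\in\GG_n$.
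\end{lem}

\begin{proof}
By the $q$-binomial theorem, the coefficient of $x^\varphi$ in $P_\CC$ is
\[
\rho_\varphi=q^{\varphi(\varphi-1+\varepsilon)-n(n-1+\varepsilon)}\Sigma_\varphi(\CC).
\]
The first claim is now \eqref{eq:expand}. For a self-dual code, \eqref{eq:moments} and $m=2(n-1+\varepsilon)+1$ give $\rho_\varphi=q^{n/2-\varphi}\rho_{n-\varphi}$. So $P_\CC$ is a symmetric form of degree $n$ evaluated at $(x,\sqrt q)$, which means that it lies in $\GG_n$.
\end{proof}

\subsection{Block Triangular Matrix Codes}

Let $M_a$ be the space of $a\times a$ matrices over $\F_q$, with the duality $\chi(\tr(MN^\theta))$, where $\theta$ acts on entries. Products of such spaces carry the product duality. Write $\cork M$ for the corank of $M$. For a subgroup $\MM\subseteq M_a$ put
\[
\pi_c(x)=\prod_{j=0}^{c-1}(1+q^jx),\qquad P_\MM(x)=q^{-\binom a2}\sum_{M\in\MM}\pi_{\cork M}(x).
\]

\begin{lem}\label{lem:block}
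Let $\mathscr N\subseteq M_{a_1}\times\dots\times M_{a_s}$ be self-dual, and let $\MM$ consist of all block upper triangular matrices whose diagonal lies in $\mathscr N$. Then $\MM$ is self-dual and
\[
P_\MM=q^{-\sum_i\binom{a_i}2}\sum_{(N_1,\dots,N_s)\in\mathscr N}\ \prod_{i=1}^s\pi_{\cork N_i}.
\]
\end{lem}

\begin{proof}
The trace of a product of block upper triangular matrices depends only on their diagonal blocks. So $\MM$ is self-orthogonal, and it has the right size.

Fix the diagonal blocks, with coranks $c_i$. We must show that the mean of $\pi_{\cork M}$ over the other blocks is $\prod\pi_{c_i}$, and by induction we may take $s=2$. Then $\cork M=c_1+c_2-\operatorname{rank}Z$, where $Z:\ker N_2\to\operatorname{coker}N_1$ is a uniformly distributed $c_1\times c_2$ matrix.

Reveal the columns of $Z$ in turn. After $l$ columns, of rank $i$, record the polynomial $\pi_{c_1+l-i}$. The next column preserves the rank with probability $q^{i-c_1}$, and the record is then multiplied by $1+q^{c_1+l-i}x$. Otherwise the record is unchanged. The mean factor is $1+q^lx$ whatever $i$ is, so the final mean is $\pi_{c_1}\pi_{c_2}$.
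\end{proof}

\subsection{The Lift to Skew-Symmetric Matrices}

The space $V$ has a totally isotropic subspace of dimension $n$ in the symplectic case. It also has one in the Euclidean case if $t$ is odd or $(-1)^n$ is a square in $\F_q$. By Lemma \ref{lem:exist}, it has one whenever $\A_{q,t}$ contains a self-dual code.

\begin{prop}\label{prop:lift}
Suppose $V$ has a totally isotropic subspace $U$ of dimension $n$. For every self-dual $\MM\subseteq M_n$ there is a self-dual code $\CC\subseteq\A_{q,t}$ with $P_\CC=P_\MM$. It is linear if $\MM$ is.
\end{prop}

\begin{proof}
Take a basis $u_1,\dots,u_n$ of $U$ and vectors $w_j$ with $(u_i,w_j)=\delta_{ij}$. Define
\[
\CC=\Big\{B+\sum_{i,j}m_{ij}\,u_i\wedge w_j\ :\ B\in{\textstyle\bigwedge^2}U^\perp,\ (m_{ij})\in\MM\Big\}.
\]
Since $\dim U^\perp/U=\varepsilon\le1$, we have $\bigwedge^2U^\perp=U\wedge U^\perp$. By \eqref{eq:wedge} this space is orthogonal to $U\wedge V$, and words lying over $M$ and $N$ have inner product $-\tr(MN^\theta)$. Also $|\CC|=q^{\binom{n+\varepsilon}2+n^2/2}=q^{mn/2}$. So $\CC$ is self-dual.

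Fix $M$ of corank $c$. After separate changes of basis in $U$ and in the span of the $w_j$, the words over $M$ have the form $\sum_{i\le n-c}u_i\wedge(w_i+y_i)+B'$. Here $y_i\in U^\perp$, and $B'$ is uniformly distributed in the exterior square of a complement of $\langle u_1,\dots,u_{n-c}\rangle$ in $U^\perp$. Such a word has skew rank $n-c+SR(B')$, and $B'$ has order $c+\varepsilon$.

Build $B'$ by successive bordering, starting from order $\varepsilon$. At order $s$ and skew rank $i$, record $\prod_{j=0}^{s-\varepsilon-i-1}(1+q^{2j+\varepsilon}x)$. The next border preserves the rank with probability $q^{2i-s}$, and the record then gains the factor $1+q^{2s-2i-\varepsilon}x$. Otherwise it is unchanged. The mean factor is $1+q^{s-\varepsilon}x$, so the final mean is $\pi_c$. The result follows because $\binom{n+\varepsilon}2-n(n-1+\varepsilon)=-\binom n2$.
\end{proof}

\section{Gleason's Theorem for the Skew Rank Metric}\label{section:gleason}

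Let $\Sp_a$ be the real span of the polynomials $P_\MM$ of self-dual $\MM\subseteq M_a$, and let $\Sp_a'$ be the span obtained from linear $\MM$. Proposition \ref{prop:lift} with $t=2a+1$ shows that $\Sp_a'\subseteq\Sp_a\subseteq\GG_a$. Lemma \ref{lem:block} and the definition of $\GG_a$ give
\begin{equation}\label{eq:products}
\Sp_a\Sp_b\subseteq\Sp_{a+b},\qquad\Sp'_a\Sp'_b\subseteq\Sp'_{a+b},\qquad\GG_a\GG_b=\GG_{a+b}\ \text{ for even }b,
\end{equation}
where a product of spaces means the span of all products.

\subsection{Generators of Small Degree}

Call a linear bijection $\psi$ of $M_a$ an \textbf{\textit{anti-isometry}} if it negates the form $\tr(MN^\theta)$. Its graph in $M_a\times M_a$ is self-dual, so by Lemma \ref{lem:block}
\[
P_\psi=q^{-a(a-1)}\sum_{M\in M_a}\pi_{\cork M}\,\pi_{\cork\psi(M)}\ \in\ \Sp'_{2a}.
\]
If $q\not\equiv3\pmod4$ there is a scalar $\iota$ with $\iota\iota^\theta=-1$, and multiplication by $\iota$ is an anti-isometry. For $a=1$ it gives
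\[
g=x^2+2x+q\in\Sp'_2 .
\]
We continue to write $\rho_\varphi$ for the coefficient of $x^\varphi$.

\begin{lem}\label{lem:four}
In the Euclidean case, $\Sp_4'=\GG_4$ for every $q$.
\end{lem}

\begin{proof}
Since $-1$ is a sum of two squares, there is a linear self-dual code in $\F_q^4=M_1^4$. It has no word of Hamming weight one, so Lemma \ref{lem:block} gives an element of $\Sp'_4$ with $(\rho_4,\rho_3)=(1,4)$.

For an anti-isometry $\psi$ of $M_2$, let $N_\psi$ count the nonzero $M$ with $\det M=\det\psi(M)=0$. Then $P_\psi$ has
\[
(\rho_4,\rho_3,\rho_2)=\left(1,\ 2+\frac2q,\ \frac{q^2+4q+1+N_\psi}{q^2}\right).
\]
As $\dim\GG_4=3$ and $2+2/q\ne4$, it is enough to find two different values of $N_\psi$.

Suppose $q\not\equiv3\pmod4$. For $\psi(M)=\iota M$, every matrix of rank one is counted. A second anti-isometry sends $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ to $\left(\begin{smallmatrix}a&b+c\\c&d\end{smallmatrix}\right)$ for even $q$, and to $\iota\left(\begin{smallmatrix}a&b\\c&-d\end{smallmatrix}\right)$ for odd $q$. It makes the all-one matrix nonsingular, so its value of $N_\psi$ is smaller.

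Suppose $q\equiv3\pmod4$. The quadratic form $\tr(M^2)=(\tr M)^2-2\det M$ on $M_2$ has the same discriminant as its negative. By Witt's theorem, each $J$ with $\tr(J^2)=-2$ is sent to the identity matrix by some anti-isometry $\psi$, and then $\tr\psi(M)=-\tr(MJ)$. If $M$ and $\psi(M)$ are singular, then $(\tr M)^2+(\tr\psi(M))^2=0$, so both traces vanish. It follows that $N_\psi$ counts the nonzero nilpotent $M$ with $\tr(MJ)=0$.

Such a nilpotent matrix is $vw^T$ with $w^Tv=0$, and $w^TJv=0$ exactly when $v$ is an eigenvector of $J$. So $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ gives $N_\psi=0$. A diagonal $J$, which exists because $-2$ is a sum of two squares, gives $N_\psi>0$.
\end{proof}

\begin{lem}\label{lem:six}
In the Euclidean case with $q\not\equiv3\pmod4$, we have $\Sp_6'=\GG_6$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:four}, $\Sp'_6$ contains the hyperplane $g\GG_4$ of $\GG_6$. The elements of $\GG_4$ are $ax^4+bx^3+cx^2+qbx+q^2a$, and multiplying out shows that
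\[
(6q-8)\rho_6+(4-2q)\rho_5-2\rho_4+\rho_3
\]
vanishes on $g\GG_4$. Take $\psi(M)=\iota M$ on $M_3$ and put $s=1+q+q^2$. There are $(q-1)s^2$ matrices of rank one, so $q^6P_\psi=\pi_3^2+(q-1)s^2\pi_2^2$ up to terms of degree at most two. Hence
\[
q^3(\rho_6,\rho_5,\rho_4,\rho_3)=(q^3,\ 2qs,\ s^2+2s,\ 2s^2+2).
\]
The functional takes the value $2q^{-3}(q-1)^3(q+1)\ne0$ on $P_\psi$, as required.
\end{proof}

\subsection{The Span of the Weight Enumerators}

\begin{thm}[Gleason's Theorem for the Skew Rank Metric]\label{thm:gleason}
Let $t\ge5$, fix either inner product, and suppose that $\A_{q,t}$ contains a self-dual code. Then the real span of the weight enumerators of the self-dual codes in $\A_{q,t}$ has the basis
\[
\Theta\Big(\big(X+(\sqrt q-1)Y\big)^{n-2j}\,\big(Y(X-Y)\big)^j\Big),\qquad0\le j\le\lfloor t/4\rfloor .
\]
In the Euclidean case with $n$ even, the enumerators of linear self-dual codes already span this space.
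\end{thm}

\begin{proof}
By Lemma \ref{lem:theta} we must show that the moment polynomials span $\GG_n$. By Proposition \ref{prop:lift} it suffices that $\Sp_n=\GG_n$, or that $\Sp'_n=\GG_n$ for the last claim.

Suppose the inner product is symplectic or $n$ is odd. Then $q=r^2$ and $M_1=\F_q$ has a self-dual subgroup, namely $\F_r$, or $\gamma\F_r$ by Lemma \ref{lem:exist}. Its polynomial is $x+r$, so $\Sp_1=\GG_1$. Since $(x+r)^2-g=2(r-1)x$, we also have $\Sp_2=\GG_2$. Now \eqref{eq:products} gives $\Sp_n=\GG_n$.

Suppose the inner product is Euclidean and $n\ge4$ is even. Then $n$ is a sum of fours and sixes, and by Lemma \ref{lem:exist} only fours are needed when $q\equiv3\pmod4$. Lemmas \ref{lem:four} and \ref{lem:six} and \eqref{eq:products} give $\Sp'_n=\GG_n$.

There remains the Euclidean case $t=5$, where $q\not\equiv3\pmod4$ and we need two different enumerators. Write $V$ as an orthogonal sum of two hyperbolic planes, with hyperbolic pairs $u_i,w_i$, and a line $\langle z\rangle$. (For even $q$, take $z$ to be the all-one vector.) For $y\in\{u_1,w_1\}$, equation \eqref{eq:wedge} shows that
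\[
u_1\wedge w_1+\iota\,u_2\wedge w_2,\quad u_1\wedge u_2,\quad u_1\wedge w_2,\quad u_2\wedge z,\quad y\wedge z
\]
span a linear self-dual code. Consider the word with coefficients $a_0,\dots,a_4$. For $y=u_1$, its Pfaffians of order four all vanish exactly when $a_0=a_2a_3=0$. For $y=w_1$ we need $a_1a_4=a_2a_4=0$ as well. So the two codes have different numbers of words of skew rank one.
\end{proof}

\begin{exmp}
For $t=5$ we find $\Theta(X^2+(q-1)Y^2)=X^2+(2q^3-q^2-1)XY+(q^5-2q^3+q^2)Y^2$. This is the enumerator of the code with $y=u_1$ above.
\end{exmp}

\section{The Minimum Distance of a Self-Dual Code}\label{section:distance}

\subsection{The Mallows--Sloane Bound}

Putting $|\CC|=q^{t(t-1)/4}$ in the second bound of Theorem \ref{thm:known} gives $d_{SR}\le(t+3)/4$. We record this as follows.

\begin{prop}\label{prop:bound}
Every self-dual code in $\A_{q,t}$ has $d_{SR}\le\lceil t/4\rceil$.
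\end{prop}

\begin{defn}
A self-dual code is \textbf{\textit{extremal}} if $d_{SR}=\lceil t/4\rceil$.
\end{defn}

A self-dual code is MSRD when $d_{SR}=n/2+1$. This happens exactly when it is extremal and $t\equiv1\pmod4$.

\subsection{Codes in Characteristic Two}

In \cite{NW}, characteristic two is excluded because a self-dual code contains the all-one matrix, which has rank one. The corresponding skew-symmetric matrix has the largest possible skew rank, so we need a different argument.

\begin{lem}\label{lem:parity}
Let $K\geq1$, and let $f:\F_2^{2K}\to\mathbb Z$ satisfy $\sum_yf(y)(-1)^{x\cdot y}=2^Kf(x)$ for all $x$. Then $\sum_{y\in C}f(y)$ is even for every binary self-dual code $C\subseteq\F_2^{2K}$.
\end{lem}

\begin{proof}
Write $f(y)\equiv\sum_Sa_S\prod_{i\in S}y_i\pmod2$, where $a_S$ is the sum of $f$ over the vectors supported in $S$. Summing the hypothesis over those vectors gives $a_S=2^{|S|-K}a_{S^c}$. So $a_S$ is even for $|S|>K$, and $a_S=a_{S^c}$ for $|S|=K$.

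For $|S|\le K$, the number of words of $C$ that equal $1$ throughout $S$ is odd exactly when the projection $C\to\F_2^S$ is bijective. Hence $\sum_Cf$ is congruent to the sum of $a_S$ over the information sets of $C$. The complement of an information set of $C$ is an information set of $C^\perp=C$, so these terms cancel in pairs.
\end{proof}

\begin{thm}\label{thm:even}
Let $q$ be even and $t\equiv0,1\pmod4$. Then every Euclidean self-dual code in $\A_{q,t}$ has $d_{SR}\le\lfloor t/4\rfloor$. In particular, no Euclidean self-dual code in characteristic two is MSRD.
\end{thm}

\begin{proof}
Write $\chi(a)=(-1)^{\Tr(\gamma^2a)}$, with the trace taken to $\F_2$. A self-dual basis of $\F_q$ over $\F_2$ \cite{SL}, scaled by $\gamma^{-1}$, identifies $\A_{q,t}$ with $\F_2^{2K}$ and the duality with the standard one. Here $2^K=q^{mn/2}$. By \eqref{eq:fourier}, Lemma \ref{lem:parity} applies to $f_{n/2}$. As $f_{n/2}(0)$ is odd, some nonzero word $A$ has $f_{n/2}(A)\ne0$, and so $SR(A)\le n/2$.
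\end{proof}

\subsection{Linear Codes in Odd Characteristic}

In this subsection $t=4k+1$ and $K=kt$, so that $\A_{q,t}=\F_q^{2K}$. Let $S$ be the polynomial ring over $\F_p$ in the $2K$ matrix entries. Let $I$ be the ideal of Pfaffians of order $2k+2$, whose zeros are the matrices of skew rank at most $k$.

The ring $S/I$ is Gorenstein of codimension $c=k(2k+1)$ \cite{KL}, with $a$-invariant $-kt$ \cite{BH}. Its minimal graded free resolution therefore has length $c$ and ends in $S(-K)$, and all its other generators have degree less than $K$. The next lemma is a form of Fulton's fixed point formula \cite{Fulton}. A congruence for the zeros of $I$ is also the basis of \cite{San}.

\begin{lem}\label{lem:lefschetz}
There is a form $F\in S$ of degree $K(p-1)$ with the following property. For each power $q$ of $p$ there is a polynomial
\[
\Lambda_q=(-1)^cF^{(q-1)/(p-1)}+\big(\text{terms of degree less than }K(q-1)\big)
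\]
such that $\Lambda_q(0)=1$, and $\Lambda_q(A)=0$ for all $A\in\A_{q,t}$ with $SR(A)>k$. Moreover $\Lambda_p(A)=1$ for all $A\in\A_{p,t}$ with $SR(A)\le k$.
\end{lem}

\begin{proof}
Let $d_i$ be the matrices of the resolution, and let a superscript $(q)$ denote entrywise $q$th powers. Since Frobenius is flat on $S$, the $d_i^{(q)}$ resolve $S/I^{(q)}$, where $I^{(q)}$ is generated by the $q$th powers of elements of $I$. Lift $S/I^{(p)}\to S/I$ to a graded chain map $(\Phi_i)$, with $\Phi_0=1$, and put $F=\Phi_c$. Then
\[
\Psi_i=\Phi_i\Phi_i^{(p)}\cdots\Phi_i^{(q/p)}
\]
lifts $S/I^{(q)}\to S/I$. Define $\Lambda_q=\sum_i(-1)^i\tr\Psi_i$. A generator of degree $j$ contributes a form of degree $j(q-1)$. This gives the stated shape and $\Lambda_q(0)=1$.

For $A\in\A_{q,t}$ we have $d_i^{(q)}(A)=d_i(A)$. So $\Psi(A)$ is an endomorphism of the complex $d(A)$, and $\Lambda_q(A)$ is its alternating trace on homology. If $SR(A)>k$ that complex is exact, so $\Lambda_q(A)=0$.

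Finally let $A\in\A_{p,t}$ have $SR(A)\le k$, let $\mathfrak m\supseteq I$ be its maximal ideal, and let $\mathcal K$ be the Koszul resolution of $S/\mathfrak m$. The trace of $\Phi(A)$ on $H_0$ is $1$. For $i\ge1$, the map induced by $\Phi_i(A)^s$ is the natural map
\[
\Tor_i(S/I^{(p^s)},S/\mathfrak m)=H_{i-1}(\mathcal K\otimes I^{(p^s)})\longrightarrow H_{i-1}(\mathcal K\otimes I)=\Tor_i(S/I,S/\mathfrak m).
\]
We have $I^{(p^s)}\subseteq\mathfrak m^{p^s-1}I$. By the Artin--Rees lemma, for large $s$ every cycle on the left lands in $\mathfrak m$ times the cycles on the right. As $\mathfrak m$ annihilates the homology, the map is zero. Thus $\Phi(A)$ is nilpotent on higher homology, and $\Lambda_p(A)=1$.
\end{proof}

For a $K\times2K$ matrix $G$, let $H(G)$ be the coefficient of $(x_1\cdots x_K)^{p-1}$ in $F(xG)$. It is a polynomial over $\F_p$ in the entries of $G$.

\begin{lem}\label{lem:hasse}
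The following hold for any ordering of the $2K$ coordinates.
\begin{enumerate}
\item $H(TG)=\det(T)^{p-1}H(G)$ for every invertible $T$.
\item $\sum_{x\in\F_q^K}\Lambda_q(xG)=H(G)^{(q-1)/(p-1)}$ for every $G$ over $\F_q$.
\item $H(I_K\,|\,M)=H(-M^T\,|\,I_K)$, as polynomials in the $K\times K$ matrix $M$.
\end{enumerate}
\end{lem}

\begin{proof}
By homogeneity,
\begin{equation}\label{eq:socle}
F(xG)\equiv H(G)(x_1\cdots x_K)^{p-1}\pmod{x_1^p,\dots,x_K^p}.
\end{equation}

(1) The ideal $(x_1^p,\dots,x_K^p)$ is invariant under linear substitutions. Modulo it, the monomial in \eqref{eq:socle} is fixed by elementary transvections and is scaled by $\det^{p-1}$ under diagonal substitutions.

(2) Among monomials of degree at most $K(q-1)$, only $(x_1\cdots x_K)^{q-1}$ has a nonzero sum over $\F_q^K$, and that sum is $(-1)^K$. Apply \eqref{eq:socle} to the factors of $F^{q/p}\cdots F^pF$ in turn, working modulo $(x_1^q,\dots,x_K^q)$. The coefficient of this monomial is then seen to be $H(G)^{(q-1)/(p-1)}$. The signs cancel because $c+K$ is even.

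(3) For $M$ over $\F_p$, the two matrices generate a pair of Euclidean dual codes of dimension $K$. By \eqref{eq:moments} they have the same moment $\Sigma_k$. Since $f_k\equiv\Lambda_p\pmod p$ on $\A_{p,t}$, part (2) proves the identity at every point over $\F_p$. Each entry of $M$ occurs in $xG$ multiplied by a single variable $x_i$, so both sides have degree at most $p-1$ in each entry. They are therefore equal as polynomials.
\end{proof}

\begin{thm}\label{thm:linear}
Let $p\equiv3\pmod4$ and $t\equiv5\pmod8$. For either inner product, every linear self-dual code in $\A_{q,t}$ has $d_{SR}\le(t-1)/4$, and so is not MSRD.
\end{thm}

\begin{proof}
Here $K$ is odd. Order the coordinates so that the code has a generator matrix $(I_K|M)$, and put $h=H(I_K|M)$. Suppose $d_{SR}>k$. By Lemma \ref{lem:lefschetz} and Lemma \ref{lem:hasse}(2), $h^{(q-1)/(p-1)}=1$, and hence $h^{(q-1)/2}=1$.

Self-duality gives $M^TM^\theta=-I_K$, so that $(-M^T|I_K)=-M^T(I_K|M^\theta)$. With $\delta=\det(-M)$, parts (1) and (3) of Lemma \ref{lem:hasse} give
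\[
h=\delta^{p-1}h^\theta,\qquad\text{where }\ \delta\delta^\theta=(-1)^K=-1.
\]
In the Euclidean case $\delta^{p-1}=(-1)^{(p-1)/2}=-1$, which forces $h=0$. In the symplectic case we raise $h^{1-r}=\delta^{p-1}$ to the power $(r+1)/2$ and obtain $1=(-1)^{(p-1)/2}=-1$. Both are contradictions.
\end{proof}

\section{Extremal Self-Dual Codes}\label{section:extremal}

Throughout this section $q=r^2$ is odd. Delsarte and Goethals write a skew-symmetric matrix as a linearised polynomial and obtain large distance by setting coefficients to zero. We instead confine every coefficient to a subspace of half the dimension. These subspaces are self-orthogonal, and they are chosen so that each vector in the kernel produces a second solution in a larger ring.

\subsection{The Construction}

Let $L=\F_{r^t}\subset L'=\F_{r^{2t}}$, and form the $\F_q$-algebras
\[
R=L\otimes_{\F_r}\F_q\ \subset\ R'=L'\otimes_{\F_r}\F_q.
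\]
They have commuting automorphisms $\sigma(x\otimes y)=x^r\otimes y$ and $\overline{x\otimes y}=x\otimes y^r$, and $R$ is the fixed ring of $\sigma^t$. The ring $R$ is a quadratic field extension of $L$ for odd $t$, and is $L\times L$ for even $t$, with the bar exchanging the factors. In both cases the norm $v\mapsto v\bar v$ maps $R^*$ onto $L^*$.

Over the algebraic closure of $\F_q$, the algebras $R$ and $R'$ become the algebras of sequences of periods $t$ and $2t$, with $\sigma$ acting as the shift. Put $\Tr=1+\sigma+\dots+\sigma^{t-1}:R\to\F_q$. The operator $c\sigma^j$ on $R$ then has trace $\Tr(c)$ if $t\mid j$, and trace zero otherwise.

Choose $w\in L'$ with $w^{r^t}=-w\ne0$. Then $w^2\in L$, so we may choose $\xi\in R$ with $\xi\bar\xi=w^{-2}$. The element $u=w\xi\in R'$ satisfies
\begin{equation}\label{eq:u}
u\bar u=1,\qquad\sigma^t(u)=-u.
\end{equation}
Hence $\eta_i=u\,\sigma^i(u)$ lies in $R$ and has norm $1$. Define
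\[
L_i=\{c\in R:\ \bar c=\eta_ic\}\qquad(i\in\mathbb Z).
\]

\begin{lem}\label{lem:lines}
Each $L_i$ has $r^t$ elements, and its nonzero elements are units. If $c,d\in L_i$ then $c\bar d\in L$ and $\sigma^{-i}(c)\in L_{-i}$.
\end{lem}

\begin{proof}
The set $L_i$ is the fixed space of the $L$-linear involution $c\mapsto\bar\eta_i\bar c$ of $R$. Multiplication by a scalar $\beta\in\F_q^*$ with $\bar\beta=-\beta$ exchanges the two eigenspaces, so each has dimension one over $L$. If $c\in L_i$ is nonzero, then $c\bar c=\eta_ic^2$ is a nonzero element of the field $L$, so $c$ is a unit. Finally $\bar cd=\eta_icd=c\bar d$, and $\sigma^{-i}(\eta_i)=\eta_{-i}$.
\end{proof}

The Hermitian form $\Tr(v\bar v')$ on $R$ is nondegenerate, so it has an orthonormal basis $e_1,\dots,e_t$.

\begin{defn}
For $\boldsymbol c=(c_1,\dots,c_n)\in R^n$, put $c_0=0$ and $c_{-i}=-\sigma^{-i}(c_i)$, and let
\[
T_{\boldsymbol c}=\sum_{i=-n}^nc_i\sigma^i,\qquad A_{\boldsymbol c}=\Big(\Tr\big(e_jT_{\boldsymbol c}(e_k)\big)\Big)_{j,k}.
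\]
For $0\le h\le n$, let $\DD_h$ be the set of $A_{\boldsymbol c}$ with $c_i\in L_i$ for $i\le h$ and $c_i=0$ for $i>h$.
\end{defn}

The adjoint of $c_i\sigma^i$ for the bilinear form $\Tr(vv')$ is $-c_{-i}\sigma^{-i}$. So $A_{\boldsymbol c}\in\A_{q,t}$, and its rank is that of $T_{\boldsymbol c}$ on $R$. Each $\DD_h$ is an $\F_r$-linear code.

\subsection{Distance and Duality}

\begin{lem}\label{lem:rank}
Let $\boldsymbol c\neq0$ have $c_i\in L_i$ for $i\le h$ and $c_i=0$ for $i>h$. Then $A_{\boldsymbol c}$ has rank at least $t-h$. In particular $|\DD_h|=r^{th}$.
\end{lem}

\begin{proof}
We may assume $c_h\ne0$, so that $c_h$ is a unit. Consider $T=T_{\boldsymbol c}$ on $R'$. Over the algebraic closure, the equation $Tv=0$ is a linear recurrence of order $2h$ whose leading coefficients are all nonzero. A solution is determined by $2h$ consecutive terms, so the kernel of $T$ on $R'$ has dimension at most $2h$ over $\F_q$.

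By Lemma \ref{lem:lines}, $\bar c_i=u\,\sigma^i(u)\,c_i$ for negative as well as positive $i$. Therefore
\[
\overline{Tv}=\sum_i\bar c_i\,\sigma^i(\bar v)=u\,T(u\bar v).
\]
The semilinear bijection $v\mapsto u\bar v$ thus carries $R\cap\ker T$ into $uR\cap\ker T$. By \eqref{eq:u}, $\sigma^t$ acts as $1$ on $R$ and as $-1$ on $uR$, so these spaces meet trivially. Hence $2\dim(R\cap\ker T)\le2h$, as required.
\end{proof}

\begin{lem}\label{lem:orth}
If $h+h'<t$, then $\sum_{j<k}a_{jk}\bar b_{jk}\in\F_r$ for all $A\in\DD_h$ and $B\in\DD_{h'}$.
\end{lem}

\begin{proof}
Let $A=A_{\boldsymbol c}$ and $B=A_{\boldsymbol d}$, so that $\bar b_{jk}=\Tr(\bar e_jT_{\bar{\boldsymbol d}}(\bar e_k))$. The bases $(e_j)$ and $(\bar e_j)$ are dual for $\Tr(vv')$. Hence
\[
\sum_{j,k}a_{jk}\bar b_{jk}=\sum_k\Tr\big(T_{\boldsymbol c}(e_k)\,T_{\bar{\boldsymbol d}}(\bar e_k)\big)=-\tr\big(T_{\boldsymbol c}T_{\bar{\boldsymbol d}}\big).
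\]
Only powers $\sigma^j$ with $|j|\le h+h'<t$ occur in the product, so only $j=0$ contributes to its trace. Using $\sigma^i(d_{-i})=-d_i$ and dividing by two, we get
\[
\sum_{j<k}a_{jk}\bar b_{jk}=\sum_{i=1}^n\Tr(c_i\bar d_i).
\]
Each $c_i\bar d_i$ lies in $L$ by Lemma \ref{lem:lines}, and $\Tr(L)\subseteq\F_r$.
\end{proof}

\begin{thm}[Existence of extremal self-dual codes]\label{thm:extremal}
Let $q$ be the square of an odd prime power and let $t\ge2$.
\begin{enumerate}
\item The space $\A_{q,t}$ contains a symplectic self-dual code with $d_{SR}=\lceil t/4\rceil$.
\item If $\chi$ is split and $t\not\equiv2\pmod4$, it contains a Euclidean self-dual code with $d_{SR}=\lceil t/4\rceil$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{prop:bound} it is enough to obtain $d_{SR}\ge\lceil t/4\rceil$. By Lemma \ref{lem:rank}, every nonzero word of $\DD_n$ has rank at least $t/2$, and so has skew rank at least $\lceil t/4\rceil$.

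(1) If $t$ is odd, then $\DD_n$ is self-orthogonal by Lemma \ref{lem:orth}. It has $r^{tn}=q^{mn/2}$ words, so it is self-dual.

If $t$ is even, then $\DD_{n-1}$ is orthogonal to $\DD_n$, and $|\DD_{n-1}||\DD_n|=q^{mn}$. So $\DD_{n-1}\subseteq\DD_n=\DD_{n-1}^\perp$. Extend $\DD_{n-1}$ to a maximal isotropic subspace of the symplectic $\F_p$-space $\A_{q,t}$. This is a self-dual code contained in $\DD_n$.

(2) First let $t$ be odd. We may take $w$ with $w^r=-w$. Then $w^2\in\F_r$, and we may take $\xi\in\F_q$. This gives $\eta_i=(-1)^i\xi/\bar\xi$, and so
\begin{equation}\label{eq:odd}
\xi\DD_n=\{A_{\boldsymbol c}:\ c_i\in\beta^iL\text{ for }1\le i\le n\},
\end{equation}
where $\beta\in\F_q^*$ has $\bar\beta=-\beta$. For $(e_j)$ we may take a self-dual basis of $L$ over $\F_r$, which exists because $t$ is odd \cite{SL}. The entrywise conjugate of $A_{\boldsymbol c}$ is then $A_{\bar{\boldsymbol c}}$, so $\xi\DD_n$ is closed under conjugation. As $\xi\bar\xi\in\F_r$, Lemma \ref{lem:orth} now gives $\sum_{j<k}a_{jk}b_{jk}\in\F_r$ for all $A,B\in\xi\DD_n$. With $\gamma$ as in Definition \ref{def:split}, the code $\gamma\xi\DD_n$ is Euclidean self-dual.

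Now let $t=4k$, and let $\CC\subseteq\A_{q,t+1}$ be the code just constructed. It has distance $k+1\ge2$. Write its words as $(A,y)$, where $A\in\A_{q,t}$ and $y\in\F_q^t$ is the border. Let $\Lambda=(\gamma\F_r)^t$, which is self-dual in $\F_q^t$, and put
\[
\CC_0=\{A:\ (A,y)\in\CC\text{ for some }y\in\Lambda\}.
\]
This code is self-orthogonal. A word $(0,y)$ has skew rank at most one, so $\CC\cap(0\times\Lambda)=0$. Hence $\CC_0$ is in bijection with $\CC\cap(\A_{q,t}\times\Lambda)=(\CC+(0\times\Lambda))^\perp$, which has $|\CC|/r^t=r^{\binom t2}$ elements. So $\CC_0$ is self-dual. Deleting a border lowers the skew rank by at most one, so $\CC_0$ has distance at least $k$.
\end{proof}

\begin{exmp}
Let $t=5$, and take $c_1\in\beta L$ and $c_2\in L$ as in \eqref{eq:odd}. In the sequence coordinates, one Pfaffian of order four of $T_{\boldsymbol c}$ is
\[
c_1\sigma^2(c_1)-c_2\sigma(c_2)-\sigma(c_1)\sigma^3(c_2).
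\]
The first two terms lie in $L$ and the third lies in $\beta L$. If the Pfaffian vanishes then $c_1c_2=0$, and then $c_1=c_2=0$. This confirms directly that the code has enumerator $X^2+(q^5-1)Y^2$.
\end{exmp}

\subsection{Self-Dual MSRD Codes}

We finish by combining Theorem \ref{thm:extremal} with the two obstructions of Section \ref{section:distance}.

\begin{cor}
Let $q$ be a square and let $\chi$ be split. Then $\A_{q,t}$ contains a Euclidean self-dual MSRD code if and only if $q$ is odd and $t\equiv1\pmod4$. For these $q$ and $t$ it also contains a symplectic self-dual MSRD code. If moreover $p\equiv3\pmod4$ and $t\equiv5\pmod8$, then these codes have strictly larger minimum distance than every linear self-dual code in $\A_{q,t}$.
\end{cor}

\begin{proof}
Necessity follows from Proposition \ref{prop:bound} and Theorem \ref{thm:even}. Existence is Theorem \ref{thm:extremal}, and the last claim is Theorem \ref{thm:linear}.
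\end{proof}

\begin{note}
If $4\nmid t$, an extremal code has $d_{SR}>n/2$, so that $\Sigma_\varphi=\gauss n\varphi$ for $\varphi\ge n/2$. Equations \eqref{eq:moments} and \eqref{eq:expand} then determine its weight enumerator:
\[
W^{SR}_\CC(X,Y)=X^n+\sum_{0\le\varphi<n/2}\gauss n\varphi\left(q^{m(n/2-\varphi)}-1\right)(X-Y)^{[\varphi]}Y^{n-\varphi}.
\]
By Theorem \ref{thm:extremal}, each of these polynomials is realised by a symplectic self-dual code when $q$ is an odd square.
\end{note}

\end{document}
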